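# A Sharp Alphabet-Size Threshold for Pruning in Exact Segmentation of Compositional and Categorical Time Series

Claude

*Autonomous unpublished manuscript*

**Keywords:** change-point detection | compositional time series | dynamic programming | dual pruning | phase transition

## ABSTRACT

Exact change-point detection on long signals relies on pruning, that is, on discarding candidate indices that can never become optimal. The DuST algorithm of Truong and Runge prunes by comparing each candidate with two other indices, and its complexity was left open. We show that the answer depends sharply on the number $D$ of symbols. On piecewise i.i.d. signals with a fixed number of changes, DuST runs in time $n^{2-\gamma}$ for some $\gamma>0$ when $D\le5$, and needs time $n^{2-o(1)}$ when $D\ge7$. No choice of the compared indices or of the Lagrange multiplier avoids this failure. More generally, for every $m\ge2$, tests that compare a candidate with $m$ other indices can give a strongly subquadratic algorithm if and only if $D\le3m$. An explicit randomized variant of DuST attains this threshold. For observations with a bounded density, we also show that the total number of candidates examined can be made almost linear if and only if $D\le m$.

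## 1 | Introduction

A standard way of segmenting a signal is to minimize a sum of segment costs plus a penalty for each change. Dynamic programming solves this problem exactly with $\mathcal O(n^2)$ cost evaluations (Jackson et al. 2005). Pruning makes it much faster when changes are frequent (Killick, Fearnhead, and Eckley 2012) or when the model has one parameter (Maidstone et al. 2017). The difficult case combines long segments with several parameters. Compositional and categorical signals are a basic example, since an alphabet of $D$ symbols gives $D-1$ parameters.

For such signals, Truong and Runge (2024) proposed DuST. It tests each candidate against the current time and one random earlier candidate, by evaluating a Lagrange dual at a random point. The test is cheap, and in simulations it removes indices in the middle of homogeneous segments. They left its complexity as an open question. A wider question is how many indices a pruning test must examine at once in order to beat quadratic time.

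We call these indices *witnesses*, and we prove three results:

- DuST, with its original random draws, is strongly subquadratic for $D\le5$ and essentially quadratic for $D\ge7$.
- With $m\ge2$ witnesses, strongly subquadratic time is achievable exactly when $D\le3m$. The lower bound allows unlimited computation in the choice of the witnesses.
- For observations with a bounded density, almost linear work is achievable exactly when $D\le m$.

Section 2 gives the model. Section 3 reviews earlier work, defines the algorithms and states the theorems. Section 4 interprets them. The long proofs are in the appendices.

## 2 | A Model for Long Compositional Signals

### 2.1 | Model

The observations $y_1,\dots,y_n$ belong to the probability simplex of $\mathbb R^D$, where $D\ge2$ is fixed. Categorical observations are identified with its vertices. The penalty per segment is $\beta=\beta_n$.

**Assumption 1.** There are $K^\star\ge0$ change-points $\lfloor\tau_k^\star n\rfloor$, for fixed $0<\tau_1^\star<\dots<\tau^\star_{K^\star}<1$. The observations are independent. On each segment they share a law that does not depend on $n$ and whose covariance has rank $D-1$. Consecutive segments have different means. For some $\varepsilon>0$,
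$$(1+\varepsilon)\log n\le\beta\le n^{o(1)}.$$

For categorical data, the rank condition says that every symbol has positive probability. The BIC penalty $(D-1)\log(n)/2$ is allowed as soon as $D\ge4$.

### 2.2 | Optimization Problem

Write $S_u=y_1+\dots+y_u$ and $S_{u..v}=S_v-S_u$. The parameter $\pi$ always ranges over the open simplex. For $x\in\mathbb R_+^D$, define
$$\mathcal H(x):=\inf_\pi\,(-x^\top\log\pi),\qquad G_\pi(x):=-x^\top\log\pi-\mathcal H(x)=\|x\|_1\,\mathrm{KL}\big(x/\|x\|_1\,\big\|\,\pi\big).$$
The function $G_\pi$ is non-negative, convex and positively homogeneous. The segment costs are $\mathcal C(u,v;\pi):=-S_{u..v}^\top\log\pi$ and $\mathcal C(u,v):=\mathcal H(S_{u..v})$. The optimal penalized costs satisfy $V_0=0$ and
$$V_t=\min_{0\le s<t}\,[V_s+\mathcal C(s,t)+\beta].\tag{1}$$

A pruned algorithm minimizes over a set $\mathcal A_t$ of *active* indices only. It starts from $\mathcal A_1=\{0\}$, and obtains $\mathcal A_{t+1}$ by removing some indices from $\mathcal A_t$ and adding $t$. Its *work* is
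$$\mathrm{Work}_n:=\sum_{t=1}^n|\mathcal A_t|.$$

## 3 | Pruning With a Bounded Number of Witnesses

### 3.1 | Related Work on Pruned Dynamic Programming

PELT (Killick, Fearnhead, and Eckley 2012) removes $s$ when $V_s+\mathcal C(s,t)>V_t$. Its linear-time guarantee needs a number of changes proportional to $n$. Functional pruning (Rigaill 2015; Maidstone et al. 2017) compares $s$ with all other indices simultaneously, which is difficult with several parameters. Pishchagina, Rigaill, and Runge (2023) approximate it using balls or rectangles, and observe that pruning deteriorates as the dimension grows.

Runge, Truong, and Querné (2025) extend DuST to exponential families and to several constraints. They prove a strong duality result, construct deterministic signals on which nothing can be pruned, and study efficiency on noisy signals by simulation.

Another approach keeps only the vertices of the convex hull of the partial sums. Pishchagina et al. (2023) use it for a single change in any dimension, with a polylogarithmic expected number of candidates. Romano et al. (2026) use it for multiple changes in dimension one. To our knowledge, the number of indices that a test needs in order to be effective on noisy multivariate data has not been determined.

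### 3.2 | Witnesses and the DuST Family

Define
$$F_u(\pi):=V_u-\mathcal C(0,u;\pi).$$
At any time $t>u$, the best segmentation with last change $u$ and last parameter $\pi$ costs $F_u(\pi)+\mathcal C(0,t;\pi)+\beta$. Candidates are therefore compared through the functions $F_u$.

**Definition 1.** A set $R$ of indices, with $s\notin R$, is a *certificate* for $s$ if $\min_{u\in R}F_u(\pi)\le F_s(\pi)$ for every $\pi$. An *$m$-witness algorithm* removes $s$ at time $t$ only if $s$ has a certificate $R\subset\{0,\dots,t\}$ with $|R|\le m$.

PELT has the single witness $t$, and functional pruning places no limit on $m$. Witnesses may lie on either side of $s$, and may have been pruned already.

The following test is due to Truong and Runge (2024) for $q=1$ and to Runge, Truong, and Querné (2025) in general. We include a proof because identity (3) is needed later.

**Proposition 1 (Dual test).** Let $r_1,\dots,r_q<s<t$ and $\mu_1,\dots,\mu_q\ge0$. Suppose that $x:=S_{s..t}-\sum_i\mu_iS_{r_i..s}$ has non-negative coordinates and that
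$$T:=\mathcal H(x)+V_s-V_t+\sum_i\mu_i(V_s-V_{r_i})>0.\tag{2}$$
Then $\{r_1,\dots,r_q,t\}$ is a certificate for $s$, and $s$ never attains the minimum in (1) after time $t$.

*Proof.* Expanding the definitions gives, for every $\pi$,
$$T=(F_s-F_t)(\pi)+\sum_i\mu_i(F_s-F_{r_i})(\pi)-G_\pi(x).\tag{3}$$
Since $G_\pi\ge0$, at each $\pi$ some witness improves on $s$ by at least $T/(1+\sum_i\mu_i)$. □

For $r<s<t$, let $\bar\mu(r,s,t)$ be the largest $\mu$ such that $S_{s..t}-\mu S_{r..s}$ has non-negative coordinates. This is the bound derived in Appendix B of Truong and Runge (2024); their Equation (18) prints the ratios inverted.

**Algorithm 1** ($\mathrm{DuST}_m$ and $\mathrm{DuST}^{\rm all}_m$, with $q=m-1\ge1$). For $t=1,\dots,n$, compute $V_t$ by minimizing over $\mathcal A_t$. Then, for each $s\in\mathcal A_t$:

1. Remove $s$ if the PELT condition holds.
2. Otherwise draw $r_1,\dots,r_q$ independently and uniformly from the *pool*, if it is not empty. In $\mathrm{DuST}_m$, the pool consists of the active indices below $s$. In $\mathrm{DuST}^{\rm all}_m$, it is $\{0,\dots,s-1\}$.
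3. Draw each $\mu_i$ independently and uniformly from $[0,\bar\mu(r_i,s,t)]$, and remove $s$ if Proposition 1 applies.

Both variants are exact $m$-witness algorithms, and $\mathrm{DuST}_2$ is the algorithm of Truong and Runge. They perform $\mathcal O(mD\cdot\mathrm{Work}_n)$ arithmetic operations, logarithms and random draws.

### 3.3 | Theoretical Study

"With high probability" means with probability tending to one as $n\to\infty$. The constants $\gamma,C>0$ do not depend on $n$.

**Theorem 1.** Let $m\ge2$. Under Assumption 1, the following statements hold with high probability.

(i) If $D\le3m-1$, then $\mathrm{DuST}_m$ has $\mathrm{Work}_n\le n^{2-\gamma}$.

(ii) If $D\le3m$, then $\mathrm{DuST}^{\rm all}_m$ has $\mathrm{Work}_n\le n^{2-\gamma}$.

(iii) If $D\ge3m+1$, then every $m$-witness algorithm has
$$\mathrm{Work}_n\ge\frac{n^2}{\beta(\log n)^C}=n^{2-o(1)}.$$

The event in (iii) depends only on the data. The bound therefore covers algorithms that try every set of witnesses and solve each pruning problem exactly.

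For continuous observations there is a second threshold.

**Theorem 2.** Suppose that Assumption 1 holds and that each segment law has a bounded density on the simplex. The following statements hold with high probability.

(i) If $D\ge m+1$, then every $m$-witness algorithm has $\mathrm{Work}_n\ge n^{1+\gamma}$.

(ii) If $D\le m$, then some exact $m$-witness algorithm has $\mathrm{Work}_n\le n^{1+o(1)}$.

Part (ii) adapts the convex hull rule of Section 3.1, and is included to show that part (i) is sharp. It bounds the work, not the time spent finding witnesses. For bounded densities and $m\ge2$, the two theorems give three regimes.

| Number of witnesses | Smallest achievable work |
|---|---|
| $m<D/3$ | $n^{2-o(1)}$ |
| $D/3\le m<D$ | between $n^{1+\gamma}$ and $n^{2-\gamma}$ |
| $m\ge D$ | $n^{1+o(1)}$ |

## 4 | Interpretation

### 4.1 | Why Each Witness Accounts for Three Symbols

This subsection is an informal guide to the proofs. Inside a segment, the centred partial sums $W_u$ resemble a Brownian path in dimension $D-1$. Indices $u_1,\dots,u_m$ can certify $s$ only when $W_s$ is close to a convex combination of the $W_{u_i}$. Each $W_{u_i}$ ranges over a set of dimension two, and the weights add $m-1$ dimensions. The combinations thus form a family of dimension $3m-1$, which misses a typical point when $D-1>3m-1$.

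At equality, one time scale produces a certificate with probability of order $1/\log n$. The proof of Theorem 1(ii) compensates by combining about $\log n$ scales.

Theorem 1(i) has a different difficulty. DuST deletes its own witnesses, so the pool depends on the data and may lose a witness just before it becomes useful. We show that every sufficiently large set of survivors contains many groups of indices that cannot all survive much longer. It then does not matter which member of a group is removed first.

### 4.2 | Consequences for the Choice of a Test

Among dual tests with $q\ge1$ constraints, the smallest number that permits strongly subquadratic time is
$$q=\max\{1,\lceil D/3\rceil-1\}.$$
One constraint suffices for DNA sequences ($D=4$), whereas protein sequences ($D=20$) need six. The simulations of Truong and Runge use $D=5$, the last value covered by Theorem 1(i) for $m=2$. In the dimension of their activity data, $D=10$, signals satisfying Assumption 1 need three constraints.

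## 5 | Conclusion

With long segments, $m\ge2$ witnesses allow strongly subquadratic exact segmentation precisely when $D\le3m$, and random choices of witnesses and multipliers reach this limit. The results are asymptotic and assume independent observations. The exponents $\gamma$ given by our proofs are small, and their best values are unknown. We also leave open whether $\mathrm{DuST}_m$, with its active pool, is strongly subquadratic at the boundary $D=3m$. For the original DuST, this is the single case $D=6$.

## References

Bentkus, V. 2003. "On the Dependence of the Berry–Esseen Bound on Dimension." *Journal of Statistical Planning and Inference* 113: 385–402.

Jackson, B., J. D. Scargle, D. Barnes, et al. 2005. "An Algorithm for Optimal Partitioning of Data on an Interval." *IEEE Signal Processing Letters* 12: 105–108.

Kabluchko, Z., V. Vysotsky, and D. Zaporozhets. 2017. "Convex Hulls of Random Walks: Expected Number of Faces and Face Probabilities." *Advances in Mathematics* 320: 595–629.

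Killick, R., P. Fearnhead, and I. A. Eckley. 2012. "Optimal Detection of Changepoints With a Linear Computational Cost." *Journal of the American Statistical Association* 107: 1590–1598.

Maidstone, R., T. Hocking, G. Rigaill, and P. Fearnhead. 2017. "On Optimal Multiple Changepoint Algorithms for Large Data." *Statistics and Computing* 27: 519–533.

Mörters, P., and Y. Peres. 2010. *Brownian Motion*. Cambridge University Press.

Pishchagina, L., G. Rigaill, and V. Runge. 2023. "Geometric-Based Pruning Rules for Change Point Detection in Multiple Independent Time Series." arXiv:2306.09555.

Pishchagina, L., G. Romano, P. Fearnhead, V. Runge, and G. Rigaill. 2023. "Online Multivariate Changepoint Detection: Leveraging Links With Computational Geometry." arXiv:2311.01174.

Rigaill, G. 2015. "A Pruned Dynamic Programming Algorithm to Recover the Best Segmentations With 1 to $K_{\max}$ Change-Points." *Journal de la Société Française de Statistique* 156: 180–205.

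Romano, G., A. Liehrmann, P. Fearnhead, and G. Rigaill. 2026. "Papillon: Pruning Dynamic Programming for Univariate Changepoint Detection by Comparing Means." arXiv:2612.34762.

Runge, V., C. Truong, and S. Querné. 2025. "DUST: A Duality-Based Pruning Method for Exact Multiple Change-Point Detection." arXiv:2507.02467.

Truong, C., and V. Runge. 2024. "An Efficient Algorithm for Exact Segmentation of Large Compositional and Categorical Time Series." *Stat*.

Zaitsev, A. Yu. 1998. "Multidimensional Version of the Results of Komlós, Major and Tusnády for Vectors With Finite Exponential Moments." *ESAIM: Probability and Statistics* 2: 41–108.

## Appendix A: Preliminary Results

Throughout, $n$ is large, $d=D-1$, $\ell=\log n$ and $w=\lceil\beta\ell^2\rceil=n^{o(1)}$. The positive constants $c,C,\gamma$ do not depend on $n$ and may change from line to line.

On a true segment $(\tau,\tau']$ with mean $p$, set $W_u=S_{\tau..u}-(u-\tau)p$, interpolated linearly. This walk lives in the $d$-dimensional space of vectors with zero sum. We give that space the inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$ for which the steps have identity covariance. We use two classical facts about such a walk with $N\le n$ steps.

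- **Berry–Esseen bound** (Bentkus 2003). The sum of the steps, divided by $\sqrt N$, falls in any given ball of radius $\rho$ with probability at most $C(\rho^d+N^{-1/2})$.
- **Strong approximation** (a weak form of Zaitsev 1998). The walk can be coupled with a standard Brownian motion so that their uniform distance is at most $n^{1/4}$, except with probability $C/n$.

The rank condition forces $p$ to have positive coordinates. For $\pi$ near $p$ and $x\in\mathbb R_+^D$ with $\|x\|_1=N$, Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ give
$$c\,|x-N\pi|^2/N\le G_\pi(x)\le C\,|x-N\pi|^2/N.\tag{A1}$$
We also use $\nabla G_\pi(x)=\log(x/(N\pi))$, coordinatewise.

**Lemma A1.** With high probability, every true segment satisfies the following properties.

(a) $|W_v-W_u|\le\ell\sqrt{v-u}$ for all integers $\tau\le u<v\le\tau'$.

(b) On the first segment, $V_u=\mathcal C(0,u)+\beta$ for $1\le u\le\tau'$. On the others, for $\tau+w^2<u\le\tau'$, every optimal segmentation of $y_1,\dots,y_u$ has its last change in $(\tau-w,\tau+w^2]$.

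(c) $V_u-\mathcal C(\tau,u)$ varies by at most $n^{-1/4}$ over $\tau+n^{9/10}\le u\le\tau'$.

*Proof.* By Hoeffding's inequality, (a) fails with probability at most $Cn^2e^{-c\ell^2}$.

*A scan bound.* Fix $\delta>0$. There is a set of $C_\delta\ell$ parameters such that each $x$ in the simplex has some $\pi$ in the set with $\mathrm{KL}(x\|\pi)\le\delta\,\mathrm{KL}(x\|p)+1/n$. Away from $p$, finitely many parameters suffice by compactness. Near $p$, by (A1), we take $p$ itself and a bounded number of points in each dyadic shell down to radius $1/n$.

For each $\pi$, Jensen's inequality gives $\mathbb E\exp(y_t^\top\log(\pi/p))\le1$. Hence $\exp(S_{u..v}^\top\log(\pi/p))$ is a supermartingale in $v$. For the $\pi$ associated with $S_{u..v}/(v-u)$, its logarithm is at least $(1-\delta)G_p(S_{u..v})-1$. The maximal inequality yields, for each $u\ge\tau$,
$$\mathbb P\Big(\max_{u<v\le\tau'}G_p(S_{u..v})\ge z\Big)\le C_\delta\,\ell\,e^{-(1-\delta)z}.$$
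So, with high probability, $G_p(S_{u..v})\le(1+\varepsilon/2)\ell$ throughout the segment, and $G_p(S_{u..v})\le4\log w=o(\ell)$ when $\tau\le u\le\tau+w^2$.

*Part (b).* Suppose $\tau>0$. Let $(a,a']$ be the fitted piece with $a\le\tau+w^2<a'$. If $a\le\tau-w$, add changes at $\tau-w$, $\tau$ and $\tau+w$. This costs at most $3\beta$. Splitting never increases $\mathcal C$, and the split at $\tau$ gains at least $cw$ by (a) and Pinsker's inequality. This contradicts optimality, so $a>\tau-w$.

We claim that $G_p(S_{a..a'})=o(\ell)$. For $a\ge\tau$, this is the scan bound. For $a<\tau$, (A1) gives
$$G_p(S_{a..a'})\le C(|W_{a'}|+w)^2/(a'-\tau)\le C\big(G_p(S_{\tau..a'})+1\big)=o(\ell).$$
If $K\ge1$ changes followed $a$, we could merge these $K+1$ pieces and use the parameter $p$. This would raise the unpenalized cost by at most $o(\ell)+K(1+\varepsilon/2)\ell<K\beta$, a contradiction. The same merging argument with $a=0$ treats the first segment.

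*Part (c).* This is immediate on the first segment. On the others, (b) gives
$$V_u-\mathcal C(\tau,u)=\min_{|a-\tau|\le w^2}[V_a+\beta+\mathcal C(a,u)-\mathcal C(\tau,u)].$$
The bracket depends on $u$ only through $G_p(S_{\tau..u})-G_p(S_{a..u})$. By (a) and the gradient formula, this difference is $\mathcal O(w^2\ell\,n^{-9/20})=o(n^{-1/4})$. □

## Appendix B: Proof of Theorem 1(i) and (ii)

We use two classical devices from the study of Brownian paths: second-moment bounds on hitting probabilities, and the max-flow proof of Frostman's lemma (see Mörters and Peres 2010). The forms that we need are derived below.

### B.1 | Reduction to One Stage

Set
$$q=m-1,\quad b=2m,\quad\varphi=n^{-1/(60q)},\quad\Delta=\lceil n\varphi^{10}\rceil,\quad L_j=b^j\Delta.$$
Let $J\asymp\ell$ be the largest even integer with $b^J\le\varphi^{-6}$. A level $j$ is *high* if $J/2<j\le J$. For high levels,
$$cn\varphi^7\le L_j\le2n\varphi^4,\qquad\Delta\le C\varphi^3L_j.\tag{B1}$$

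Fix a true segment, and move the origin of time and of the partial sums to its start. A *node* of level $j\in\mathbb Z$ is an interval $[iL_j,(i+1)L_j)$, and a *leaf* is a node of level $0$. A *block* is a node of level $J$ lying in the segment at distance at least $2n\varphi^{1/4}$ from both ends. Fix a block, with right end $t_0$.

Let $k_i=4^i\lceil n\varphi\rceil$. For each $i\ge0$ with $k_i\le n\varphi^{1/2}$, *stage* $i$ runs from $t_0+k_i$ to $t_0+4k_i$. There are at least $c\ell$ stages. Stage $i$ is *regular* if $|W_{t_0+k_i}-W_{t_0}|\le M\sqrt{k_i}$, where $M$ is a large constant.

Call a dual test *promising* if its success probability, given the data so far and all earlier draws, is at least $\varphi^{17q}$. A given index survives $\Delta$ promising tests with probability at most $(1-\varphi^{17q})^\Delta\le e^{-\sqrt n}$.

Let $\mathcal E_t$ be the event that, up to time $t$, Lemma A1(a) and (c) hold and no index has survived $\Delta$ promising tests. It is determined at time $t$ and decreases with $t$. All these events hold simultaneously with high probability.

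A leaf is *heavy* when it contains at least $\varphi\Delta$ active indices. Let $\mathcal I_i$ be the set of leaves of the block that are heavy at time $t_0+k_i$, with $\mathcal I_i=\emptyset$ if $\mathcal E_{t_0+k_i}$ fails. These sets decrease.

Couple $W$ on $[0,t_0]$ with a Brownian motion $B$ by strong approximation, using auxiliary randomness independent of everything else. The *past* of a stage consists of $B$ and of the data and draws up to its start.

**Lemma B1.** In cases (i) and (ii) of Theorem 1, there are $c_0,\gamma>0$ and a set $\mathcal X$ of exceptional leaves, determined by $B$ and the data up to $t_0$, such that:

- $\mathbb E|\mathcal X|\le b^Jn^{-\gamma}$;
- at each regular stage $i$, all but at most $b^Jn^{-\gamma}$ leaves of $\mathcal I_i\setminus\mathcal X$ have probability at least $c_0$, given the past, of being absent from $\mathcal I_{i+1}$.

For an interval $Q$, let $\omega(Q)$ be the diameter of the path over $Q$, divided by $\sqrt{|Q|}$. The path is either $B$, or $W$ when the intervals have integer ends.

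**Lemma B2.** Let $Q_1\subset\dots\subset Q_N$ be fixed intervals with $|Q_{j+1}|\ge4|Q_j|$. For $M$ large, with probability at least $1-e^{-N}$, at most $N/8$ of them have $\omega(Q_j)>M$.

*Proof.* Let $\zeta_j$ be the sum of the diameters of the path over the components of $Q_j\setminus Q_{j-1}$, divided by $\sqrt{|Q_j|}$, with $Q_0=\emptyset$. These variables are independent, and $\mathbb Ee^{\zeta_j}\le C$ by the sub-Gaussian maximal inequality. Since $\sum_j\omega(Q_j)\le2\sum_j\zeta_j$, Chernoff's bound concludes. □

*Proof of Theorem 1(i) and (ii), given Lemma B1.* At a regular stage,
$$\mathbb E\big[|\mathcal I_{i+1}|\,\big|\,\text{past}\big]\le(1-c_0)|\mathcal I_i|+|\mathcal X|+b^Jn^{-\gamma}.$$
The successive regular stages are stopping times. By Lemma B2, there are at least $c\ell$ of them, except with probability $n^{-c}$. Iterating along them gives $\mathbb E|\mathcal I_{\rm final}|\le Cb^Jn^{-\gamma}$, for a smaller $\gamma$.

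Suppose that all the events $\mathcal E_t$ hold. Each index of the block contributes at most $5n\varphi^{1/2}$ to the work before the last stage ends. Afterwards, at most $\Delta|\mathcal I_{\rm final}|+\varphi L_J$ of its indices remain, and each contributes at most $n$. Only $\mathcal O(n\varphi^{1/4})$ indices lie outside the blocks. Summing over blocks and segments, the expectation of the work on this event is at most $Cn^{2-\gamma}$. Markov's inequality concludes. □

### B.2 | Alignment Forces a Removal

Fix a stage and write $k=k_i$. Define
$$X(t):=k^{-1/2}\big(W_t-(t/t_0)W_{t_0}\big).$$
Consider times $x_1,\dots,x_m\in[t_0-2L_J,t_0)$ such that $L_j/b\le x_m-x_l\le L_j$ for all $l\le q$, for some high level $j$. They are *aligned* if there are $\lambda\in[1,2]^q$ and $t\in[t_0+2k,t_0+3k]$ such that
$$z:=L_j^{-1/2}\sum_{l\le q}\lambda_l(W_{x_m}-W_{x_l})\quad\text{satisfies}\quad|X(t)-z|\le3\varphi,\quad|z|\ge\tfrac12\varphi^{1/4}.$$

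**Lemma B3.** Suppose that $\mathcal E_{t_0+4k}$ holds and that $x_1,\dots,x_m$ are aligned. For $\mathrm{DuST}_m$, suppose also that the leaves of $x_1,\dots,x_q$ are heavy at time $t_0+4k$. Then the leaf of $x_m$ has no active index at that time.

*Proof.* Take any indices $s$ in the leaf of $x_m$, $r_l$ in the leaf of $x_l$, and $t'\in[t,t+\Delta)$. Take any
$$\mu_l\in\sqrt{k/L_j}\;[\lambda_l,\lambda_l+\varphi^2].$$
We first show that the test at time $t'$ succeeds with these choices.

Put $\pi=S_s/s$ and $Z_u=S_u-u\pi=W_u-(u/s)W_s$. Lemma A1(a) and (B1) give
$$|Z_{t'}/\sqrt k-X(t)|\le C\ell\sqrt{L_J/k}=o(\varphi),$$
$$|Z_{r_l}+W_{x_m}-W_{x_l}|/\sqrt{L_j}\le C\ell\big(\sqrt{\Delta/L_j}+\sqrt{L_j/s}\big)=o(\varphi).$$
Changing $\lambda_l$ by $\varphi^2$ moves $z$ by at most $C\ell\varphi^2$. Hence
$$\Big|Z_{t'}+\sum_l\mu_lZ_{r_l}\Big|\le4\varphi\sqrt k,\qquad|Z_{t'}|\ge\tfrac14\varphi^{1/4}\sqrt k.$$
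The vector of Proposition 1 is $x=N\pi+Z_{t'}+\sum_l\mu_lZ_{r_l}$, where
$$N=t'-s-\sum_l\mu_l(s-r_l)\ge2k-C\sqrt{kL_j}\ge k.$$
Its coordinates are therefore positive.

By Lemma A1(c), $F_u(\pi)$ equals a constant minus $G_\pi(S_u)$, up to an error $n^{-1/4}$. Also $G_\pi(S_s)=0$ and $\mu_l\le\varphi^{-4}$. Identity (3) and (A1) give
$$T\ge G_\pi(S_{t'})-G_\pi(x)-C\varphi^{-4}n^{-1/4}\ge c\varphi^{1/2}k/n-C\varphi^2>0,$$
because $k\ge n\varphi$.

At each of the $\Delta$ times $t'$, the pool contains at least $\varphi\Delta$ indices of each required leaf. Thus $r_l$ is drawn there with probability at least $\varphi^{11}$. By Lemma A1(a), $\bar\mu(r_l,s,t')\asymp k/L_j$. The required interval for $\mu_l$ therefore lies in $[0,\bar\mu]$ and has probability at least $c\varphi^2\sqrt{L_j/k}\ge\varphi^6$. All these tests are promising, so $s$ does not survive them. □

### B.3 | Brownian Estimates

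Set $\alpha=\max(d-2,1/2)$. Then $\alpha<d$, and
$$\alpha\le3q\iff D\le3m,\qquad\alpha<3q\iff D\le3m-1.$$

**The future path.** Condition on the past of a regular stage with $\mathcal I_i\ne\emptyset$. Apply strong approximation to the new observations. Except with conditional probability $C/n$, the path $v\mapsto X(t_0+k+vk)$ on $[0,2]$ stays within $\varphi$ of
$$\Xi(v)=x_0+vg+B'(v).$$
Here $B'$ is a Brownian motion independent of the past, $g=-\sqrt k\,W_{t_0}/t_0$ has norm at most $1$, and $|x_0|\le M+1$. Define
$$Y(z):=\mathbf 1\{|z|\ge\varphi^{1/4}\}\;\varphi^{-d}\int_1^2\mathbf 1\{|\Xi(v)-z|\le\varphi\}\,dv.$$
For $z,z'$ in any fixed bounded set,
$$\mathbb EY(z)\ge c\,\mathbf 1\{|z|\ge\varphi^{1/4}\},\qquad\mathbb E[Y(z)Y(z')]\le C(|z-z'|+\varphi)^{-\alpha}.\tag{B2}$$

The first bound holds because the density of $\Xi(v)$ is bounded below on bounded sets. For the second, the earlier of the two visits has probability at most $C\varphi^d$. The following increment must then lie within $2\varphi$ of $\pm(z-z')$. Its density at a bounded point $y$, integrated over the time lag, is at most
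$$C\int_0^1v^{-d/2}e^{-|y|^2/(4v)}\,dv\le C|y|^{-\alpha}.$$
Integrating over the ball of radius $2\varphi$ proves (B2), since $\alpha<d$.

**The past path.** Define the windows $U_l=[(2l-1)/b,\,2l/b]$ for $l\le m$. For an interval $Q$ with ends $x$ and $x+L_j$, put $B_Q(v)=L_j^{-1/2}(B(x+vL_j)-B(x))$. For $\xi\in\prod_lU_l$ and $\lambda\in[1,2]^q$, set
$$z_Q(\xi,\lambda):=\sum_{l\le q}\lambda_l\big(B_Q(\xi_m)-B_Q(\xi_l)\big)=\int_0^1f_{\xi,\lambda}\,dB_Q,\qquad f_{\xi,\lambda}=\sum_{l\le q}\lambda_l\mathbf 1_{(\xi_l,\xi_m]}.$$
At a high level, the coupling error in $z_Q$ is at most $Cn^{1/4}/\sqrt{L_j}\le\varphi$. So, for $Q\subset[t_0-2L_J,t_0)$ and when both couplings succeed,
$$Y(z_Q(\xi,\lambda))>0\ \Longrightarrow\ \text{the times }x+\xi_lL_j\ (l\le m)\text{ are aligned.}\tag{B3}$$

Let $\sigma^2=\|\xi-\xi'\|_1+\|\lambda-\lambda'\|_1^2$ and $f=f_{\xi,\lambda}-f_{\xi',\lambda'}$. Then
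$$\int_0^1f^2\ge c\sigma^2.\tag{B4}$$
Indeed, on the gap following $U_l$, $f$ equals $\sum_{l'\le l}(\lambda_{l'}-\lambda'_{l'})$. The gaps therefore contribute $c\|\lambda-\lambda'\|_1^2$, which suffices if $\|\lambda-\lambda'\|_1>1/2$. Otherwise $|f|\ge1/2$ between $\xi_l$ and $\xi'_l$ for every $l$, which supplies the remaining term.

Two variants of (B4) will be used. If $\xi_m=\xi'_m$, the same proof works with $U_m$ removed from the domain of integration. Also, $f$ vanishes on $[0,1/b]$, so Cauchy–Schwarz gives $\int(f-\int f)^2\ge b^{-1}\int f^2$. The variance bound thus remains valid given $B_Q(1)$.

Finally, suppose that one coordinate of $\xi$ and $\xi'$ is shared, and that the other coordinates and $\lambda,\lambda'$ are independent and uniform. Then
$$\mathbb P(\sigma\le\rho)\le C\rho^{3q}.\tag{B5}$$

### B.4 | Proof of Lemma B1 for the Full Pool

Here $\alpha\le3q$. Fix a leaf with left end $x$, and let $Q_j=[x-L_j,x]$. For high $j$, let $\kappa_j$ be the law, given $B$, of $z_{Q_j}(\xi,\lambda)$ when $\xi_m=1$ and the other arguments are uniform. Define
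$$I(\kappa,\kappa')=\iint(|z-z'|+\varphi)^{-\alpha}\,\kappa(dz)\,\kappa'(dz').$$

Condition on the increments of $B$ over $Q_{j-1}$, which is the last window of $Q_j$. This determines $\kappa_{j'}$ for $j'<j$. Each $z_{Q_j}(\xi,\lambda)$ remains an isotropic Gaussian vector with variance at least $1/b$ per coordinate. Hence $I(\kappa_j,\kappa_{j'})$ has conditional mean at most $C$.

By (B4) and (B5), the conditional mean of $I(\kappa_j,\kappa_j)$ is at most
$$C\,\mathbb E(\sigma+\varphi)^{-\alpha}\le C\log(1/\varphi)\le CJ.$$
Therefore the inequality
$$\sum_{J/2<j'\le j}I(\kappa_j,\kappa_{j'})\le MJ\tag{B6}$$
fails with conditional probability at most $C/M$. It fails at $J/8$ or more high levels with probability at most $2^{J/2}(C/M)^{J/8}$.

Take $M$ large and apply Lemma B2. Except with probability $n^{-c}$, at least $J/4$ high levels satisfy both (B6) and $\omega(Q_j)\le M$. Put the leaf in $\mathcal X$ if this fails, or if the coupling with $B$ fails.

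For any other leaf, let $\kappa$ be the average of the $\kappa_j$ over these levels. It has bounded support, and $I(\kappa,\kappa)\le8M$. In particular,
$$\kappa(|z|<\varphi^{1/4})^2\le8M(3\varphi^{1/4})^\alpha=o(1).$$
By (B2), $\int Y\,d\kappa$ has conditional mean at least $c$ and second moment at most $C$. It is thus positive with probability bounded below. By (B3) and Lemma B3, the leaf is then absent from $\mathcal I_{i+1}$, unless the future coupling fails. □

### B.5 | Proof of Lemma B1 for the Active Pool

Here $\alpha<3q$. Choose $\alpha<\alpha'<\alpha''<\min(d,3q)$. Then choose $\vartheta<1$ such that
$$8m(1-\vartheta)<\alpha'-\alpha,\qquad(b-1)b^{-\vartheta}\le1-\tfrac1{2b}.\tag{B7}$$

**Step 1: most leaves have many good ancestors.** Let $\rho_h=b^{-h/4}$. A node $Q$ *fails at depth* $h$ if one of the following occurs.

- An increment of the bridge $B_Q(v)-vB_Q(1)$ between consecutive multiples of $b^{-h}$ exceeds $b^{-h/3}$ in norm.
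- For some $l\le m$, the proportion of pairs with $|z_Q(\xi,\lambda)-z_Q(\xi',\lambda')|\le\rho_h$ exceeds $\rho_h^{\alpha'}$. Here the arguments are uniform subject to $\xi_l=\xi'_l$, and all times are rounded down to multiples of $b^{-h}$.

Let $\mathcal G_j$ be generated by the values of $B$ at the ends of the level-$j$ nodes. For $Q$ of level $j$, failure at depth $h$ is $\mathcal G_{j-h}$-measurable.

Bound (B5) still holds after rounding, for radii at least $\rho_h$. With the bridge variant of (B4), the proportion above has mean, given $\mathcal G_j$, at most
$$C\,\mathbb E\min\{1,(\rho_h/\sigma)^d\}\le C\rho_h^{\alpha''}.$$
Markov's inequality and Gaussian tails now give
$$\mathbb P(Q\text{ fails at depth }h\mid\mathcal G_j)\le Cb^{-\delta h},\qquad\delta=(\alpha''-\alpha')/4.$$

Call $Q$ *good* if its level is high, $\omega(Q)\le M$, and it fails at no depth $h\ge h_0$. The constant $h_0$ is chosen next.

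Fix a leaf, and suppose that at least $J/8$ of its high ancestors fail at some depth $h\ge h_0$. Select the highest failing level $j_1$, with a failing depth $h_1\ge h_0$. Then select the highest failing level $j_2\le j_1-h_1$, and continue in this way. The intervals $(j_r-h_r,j_r]$ cover all failing levels, so $\sum_rh_r\ge J/8$.

By successive conditioning, any prescribed sequence of this kind occurs with probability at most $\prod_rCb^{-\delta h_r}$. The sum over all such sequences is at most
$$b^{-\delta J/16}\Big(1+\sum_{h\ge h_0}Cb^{-\delta h/2}\Big)^J\le b^{-\delta J/32}$$
for $h_0$ large. Together with Lemma B2, this shows that the leaf has at least $J/4$ good ancestors, except with probability $n^{-c}$. Put it in $\mathcal X$ if it has fewer, or if the coupling with $B$ fails.

**Step 2: every large set of leaves is spread out in some good node.** Let $A$ be any set of leaves outside $\mathcal X$ with
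$$|A|>b^{J-(1-\vartheta)J/4}.\tag{B8}$$
We claim that some good node $Q$ carries a probability measure $\nu$, supported on leaves of $A$, such that
$$\nu(Q')\le(|Q'|/|Q|)^\vartheta\quad\text{for every node }Q'\subset Q.\tag{B9}$$
It suffices to obtain (B9) down to the leaves, and then spread the mass uniformly inside each leaf.

Suppose that no good node has such a measure. Give each node of level $j\ge0$ the capacity $b^{\vartheta j}$. By the max-flow min-cut theorem, the leaves of $A$ under a good node can be covered by disjoint proper descendants whose total capacity is smaller than its own.

For a leaf $P$ under $Q$, let $\chi(P,Q)$ count the nodes that are not good on the path from $P$ (excluded) to $Q$ (included). By induction on the level $j$ of $Q$,
$$\sum_{P\in A,\ P\subset Q}b^{-(1-\vartheta)\chi(P,Q)}\le b^{\vartheta j}.$$
This is clear for leaves. For a good node, use the cover. For any other node, sum over its $b$ children and multiply by $b^{-(1-\vartheta)}$. When $Q$ is the block, $\chi\le3J/4$ on $A$, which contradicts (B8). The claim follows.

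**Step 3: a bound valid for every such measure.** Rescale $Q$ to $[0,1]$. By (B7) and (B9), each child of $Q$ has mass at least $1/(2b)$. Let $\nu_l$ be $\nu$ conditioned on $U_l$. Let $\Lambda$ be the product of $\nu_1,\dots,\nu_m$ and of the uniform law on $[1,2]^q$.

Fix $l\le m$. Draw $(\xi,\lambda)$ and $(\xi',\lambda')$ from $\Lambda$, sharing the coordinate $\xi_l$ and otherwise independently. Write $z,z'$ for their images under $z_Q$.

After the times are rounded to multiples of $b^{-h}$, their law is at most $Cb^{2m(1-\vartheta)h}$ times the uniform law of Step 1, by (B9). Since $Q$ is good, chaining shows that $B_Q$ is $1/3$-Hölder with a bounded constant. Rounding therefore moves $z$ and $z'$ by at most $Cb^{-h/3}$, which is below $\rho_h/4$ once $h$ exceeds a constant. Hence
$$\mathbb P(|z-z'|\le\rho_h/2)\le C\rho_h^{\alpha'-8m(1-\vartheta)}.$$
The exponent exceeds $\alpha$ by (B7). Summing over $h$ gives, for the fixed path $B$,
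$$\mathbb E|z-z'|^{-\alpha}\le C.\tag{B10}$$
Moreover, $z_Q$ is bounded. By Cauchy–Schwarz and (B10),
$$\Lambda(|z_Q|<\varphi^{1/4})^2\le\mathbb P(|z-z'|\le2\varphi^{1/4})=o(1).$$

**Step 4: a constant fraction disappears.** Condition on the past of a regular stage. Let $A$ be the set of leaves of $\mathcal I_i\setminus\mathcal X$ whose conditional probability of being absent from $\mathcal I_{i+1}$ is less than $c_0$. Suppose that $A$ satisfies (B8), and take $Q$, $\nu_l$ and $\Lambda$ as above.

Let $\bar Y=\int Y(z_Q)\,d\Lambda$, and let $\bar Y_l(\xi_l)$ be the same integral with $\xi_l$ held fixed. By (B2) and Step 3,
$$\mathbb E\bar Y\ge c,\qquad\mathbb E\int\bar Y_l^2\,d\nu_l\le C\quad(l\le m).$$

Let $\mathcal D$ be the union of the leaves of $A$ that are absent from $\mathcal I_{i+1}$, or of all leaves of $A$ if the future coupling fails. Then $\mathbb E\nu_l(\mathcal D)\le c_0+C/n$.

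By (B3) and Lemma B3, whenever $Y(z_Q(\xi,\lambda))>0$, at least one of the $m$ corresponding times lies in $\mathcal D$. Cauchy–Schwarz then gives
$$c\le\mathbb E\bar Y\le\sum_{l\le m}\mathbb E\int_{\mathcal D}\bar Y_l\,d\nu_l\le C\sqrt{c_0+C/n}.$$
The constants $c$ and $C$ do not depend on $c_0$, so this is impossible for $c_0$ small. Hence (B8) fails, and $|A|\le b^Jn^{-\gamma}$. □

## Appendix C: Proofs of Theorem 1(iii) and Theorem 2

For the lower bounds we use only the first true segment, and only indices $s$ in its middle third. For $u\ne s$, write
$$X_u:=(W_u-W_s)/\sqrt{|u-s|}.$$
A set $R$ is *$\psi$-separated* if the convex hull of $\{X_u:u\in R\}$ is at distance at least $\psi$ from $0$. The empty set is $\psi$-separated.

### C.1 | Separated Sets Are Not Certificates

**Lemma C1.** Assume the conclusions of Lemma A1. Let $0<\psi\le1$, and suppose that
$$L'\le\psi^2n/\ell^3,\qquad1\le L\le\psi^2L'/(\beta\ell^4).$$
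Let $R\subset\{0,\dots,s+L\}\setminus\{s\}$. If $\{u\in R:|u-s|\le L'\}$ is $\psi$-separated, then $R$ is not a certificate for $s$.

*Proof.* Choose a unit vector $v$ with $\langle v,X_u\rangle\ge\psi$ for all $u\in R$ within $L'$ of $s$. Let $\theta$ be the zero-sum vector such that $\theta^\top x=\langle v,x\rangle$ for all zero-sum $x$.

Put $\rho=\sqrt{\beta\ell^3/L'}\le1$, and let $\pi$ be proportional to $p\,e^{\rho\theta}$. Then $\mathrm{KL}(p\|\pi)\asymp\rho^2$. By Lemma A1(b),
$$F_u(\pi)=\beta\,\mathbf 1\{u>0\}-G_p(S_u)+\rho\langle v,W_u\rangle-u\,\mathrm{KL}(p\|\pi).$$

Let $u\in R$ and $k=|u-s|$. Suppose first that $k\le L'$. For $x$ on the line segment from $S_s$ to $S_u$, Lemma A1(a) gives $\nabla G_p(x)=\mathcal O(\ell/\sqrt n)$ and
$$p^\top\nabla G_p(x)=-\mathrm{KL}\big(p\,\big\|\,x/\|x\|_1\big)=\mathcal O(\ell^2/n).$$
Hence $|G_p(S_u)-G_p(S_s)|\le C\ell^2\sqrt{k/n}$. The drift term is unfavourable only when $u>s$, and then $k\le L$. Therefore
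$$F_u(\pi)-F_s(\pi)\ge\sqrt k\,\big(\rho\psi-C\ell^2/\sqrt n-C\rho^2\sqrt L\big)>0,$$
because $\rho\psi\ge\ell^3/\sqrt n$ and $\rho\sqrt L\le\psi/\sqrt\ell$.

If $k>L'$, then $u<s$. Using $0\le G_p(S_u)\le C\ell^2$, we obtain
$$F_u(\pi)-F_s(\pi)\ge c\rho^2k-\rho\ell\sqrt k-\beta-C\ell^2>0,$$
because $\rho^2k\ge\beta\ell^3$. Thus $s$ is strictly better than every element of $R$ at $\pi$. □

### C.2 | Proof of Theorem 1(iii)

Here $d\ge3m$. Let $\psi=\ell^{-(m+2d+1)}$. For $L'\le n/\ell$, let $\mathcal L_s$ be the event that every set of at most $m$ indices $u$ with $0<|u-s|\le L'$ is $\psi$-separated. We show that
$$\mathbb P(\mathcal L_s)\ge\ell^{-C_1},\tag{C1}$$
with $C_1$ independent of $L'$. Short distances need separate treatment, because categorical data can have exact linear dependencies there.

**Short distances.** Fix a unit vector $v_0$. On either side of $s$, the process $\eta_k=\langle v_0,W_{s\pm k}-W_s\rangle$ is a centred walk with unit variance. There are $c_1,c_2>0$ such that, for all $k\ge1$,
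$$\mathbb P\Big(\eta_k\ge3c_1\sqrt k,\ \min_{k'\le k}\eta_{k'}\ge-c_1\sqrt k\Big)\ge c_2.$$
To see this, choose $c_1$ so that a step exceeds $3c_1$ with positive probability. This treats bounded $k$, and Donsker's theorem treats large $k$.

Let $N\asymp\psi^{-2d}$ be a power of two. Let $\Omega_1$ be the event that, on both sides of $s$, the increments over each of $(0,1],(1,2],(2,4],\dots,(N/2,N]$ satisfy the event in the display. Let $\Omega_2$ be the same requirement for $(N,2N]$.

These two events are independent, with $\mathbb P(\Omega_1)\ge\ell^{-C}$ and $\mathbb P(\Omega_2)\ge c_2^2$. On their intersection, induction gives $\eta_k\ge3c_1\sqrt k$ at powers of two. Consequently,
$$\langle v_0,X_u\rangle\ge c_1\quad\text{for }0<|u-s|\le2N.\tag{C2}$$

**Discretization.** Assume (C2) and Lemma A1(a), and suppose that $\mathcal L_s$ fails. Then $|\sum_{i\le m}\lambda_iX_{u_i}|<\psi$ for some indices $u_i$ and some probability vector $\lambda$.

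Round each distance $|u_i-s|$ down to the set $\{\lceil(1+\psi^2)^j\rceil:j\ge0\}$. This moves $X_{u_i}$ by at most $2\psi\ell$. Round $\lambda$ to a $\psi$-net of the simplex. There are at most
$$C(\ell\psi^{-2})^m\,\psi^{-(m-1)}=C\ell^m\psi^{-(3m-1)}$$
rounded configurations, and one of them satisfies
$$\Big|\sum_i\lambda_iX_{u_i}\Big|\le C\psi\ell.\tag{C3}$$
In that configuration, some $i$ has $k:=|u_i-s|>2N$ and $\lambda_i>c_1/(4m\ell)$. Otherwise (C2) and $|X_u|\le\ell$ would make the inner product of the sum with $v_0$ at least $c_1/2$.

**Union bound.** Fix a configuration with such an index $i$. Consider the steps on the side of $u_i$ at distances in $(k/2,k]$ from $s$. In the sum (C3), their coefficients have absolute value at least $\lambda_i/\sqrt k$ and take at most $m$ values. So at least $k/(2m)$ of these steps share one coefficient.

Condition on all other steps, which include those determining $\Omega_1$. By the Berry–Esseen bound, (C3) has conditional probability at most
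$$C(\psi\ell^2)^d+CN^{-1/2}\le C(\psi\ell^2)^d.$$
The sum over configurations is at most $C\ell^{m+2d}\psi^{d-3m+1}\le C/\ell$. Therefore
$$\mathbb P(\mathcal L_s)\ge\mathbb P(\Omega_1)(c_2^2-C/\ell)-Cn^2e^{-c\ell^2},$$
which proves (C1).

**Counting survivors.** Take $L'=\lfloor\psi^2n\,\ell^{-C_1-3}\rfloor$ and $L=\lfloor\psi^2L'/(\beta\ell^4)\rfloor$. The number of indices $s$ for which $\mathcal L_s$ holds has mean at least $cn\ell^{-C_1}$. Events at distance more than $2L'$ are independent, so its variance is at most $CL'$ times its mean. By Chebyshev's inequality, this number is at least half its mean with high probability.

By Lemma C1, each such index stays active for at least $L$ steps under every $m$-witness algorithm. The work is thus at least $cn\ell^{-C_1}L\ge n^2/(\beta\ell^C)$. □

### C.3 | Proof of Theorem 2(i)

Here $m\le d$. Set $N_0=\lceil n^{2\gamma}\rceil$, $N_{i+1}=N_i^{4d+2}$ and $\psi_i=N_i^{-2d}$, with $\gamma$ so small that $N_{m+1}\le n^{1/3}$. Call $s$ *generic* if, for each $i=0,\dots,m$, every set of at most $m$ other indices within $N_i$ of $s$ is $\psi_i$-separated.

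Assume Lemma A1(a), and round the weights to a $\psi_i$-net. A failure at $i$ then produces a combination of norm at most $C\psi_i\ell$, among at most $CN_i^m\psi_i^{-(m-1)}$ possibilities. In each combination, some observation has a coefficient of absolute value at least $1/(m\sqrt{N_i})$. Since its density is bounded, the probability of such a failure is at most
$$CN_i^m\psi_i^{-(m-1)}\big(\psi_i\ell\sqrt{N_i}\big)^d\le C\ell^dN_i^{-d/2}=o(1).$$
By Markov's inequality, at least $cn$ indices are generic with high probability.

Let $s$ be generic, and let $R\subset\{0,\dots,s+N_0\}\setminus\{s\}$ have at most $m$ elements. One of the $m+1$ intervals $(N_i,N_{i+1}]$ contains no distance $|u-s|$ with $u\in R$. Lemma C1 applies with $\psi=\psi_i$, $L'=N_{i+1}$ and $L=N_0$, so $R$ is not a certificate. Each generic index therefore survives $N_0$ steps, and the work is at least $cnN_0\ge n^{1+\gamma}$. □

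### C.4 | Proof of Theorem 2(ii)

For $s\ge1$, let $a=a(s)$ attain the minimum defining $V_s$. Remove $s$ at time $t$ when $S_s$ is interior to the polytope $\mathrm{conv}\{S_a,\dots,S_t\}\subset\mathbb R^D$. This is the multivariate form of the rule in Theorem 1 of Romano et al. (2026).

The ray from $S_a$ through $S_s$ leaves the polytope at a convex combination of at most $D$ vertices $S_{u_i}$. Hence $S_{a..s}=\sum_i\lambda_iS_{a..u_i}$, with $\lambda_i\ge0$ and $\sum_i\lambda_i<1$. For $u\ge a$, recursion (1) gives
$$F_u(\pi)\le F_a(\pi)+\beta-G_\pi(S_{a..u}),$$
with equality at $u=s$. Convexity and homogeneity of $G_\pi$ give $\min_iF_{u_i}(\pi)\le F_s(\pi)$. So $D$ witnesses suffice.

This last inequality is strict unless $G_\pi(S_{a..s})=0$, and in that case $F_a(\pi)<F_s(\pi)$. Thus $s$ is strictly suboptimal at every $\pi$. Fitted parameters lie almost surely in the open simplex, so the algorithm is exact.

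By Lemma A1(b), an index $s\in(\tau+w^2,\tau']$ has $a(s)\le\tau+w^2$. It survives time $t$ only if $S_s$ is on the boundary of
$$\mathrm{conv}\{S_u:\tau+w^2\le u\le\min(t,\tau')\}.$$
Because the observations have densities, any $D$ distinct non-empty partial sums started at a common time are almost surely linearly independent. Such a boundary point is therefore a vertex.

For a walk in $\mathbb R^D$ with at most $n$ exchangeable steps in this general position, the expected number of vertices is $\mathcal O(\ell^{D-1})$ (Kabluchko, Vysotsky, and Zaporozhets 2017, Theorem 1.2 and Remark 1.4). Summing over times and segments, Markov's inequality gives, with high probability,
$$\mathrm{Work}_n\le Cn(w^2+\ell^D)=n^{1+o(1)}.\qquad\square$$
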